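\documentclass[reqno]{amsart}
\usepackage{times,amssymb,amsmath,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\nc}{\newcommand}
\nc\bX{{\bf X}}\nc\bY{{\bf Y}}\nc\bB{{\bf B}}\nc\bU{{\bf U}}
\nc\bx{{\bf x}}\nc\by{{\bf y}}
\nc\cX{{\mathcal X}}\nc\cH{{\mathcal H}}\nc\cL{{\mathcal L}}
\nc\cI{{\mathcal I}}\nc\cN{{\mathcal N}}\nc\cS{{\mathcal S}}
\nc\KL{\operatorname{KL}}\nc\wt{\operatorname{wt}}

\begin{document}

\title[Polar codes and the cost of many stages]{Polar codes and the cost of many stages in distributed hierarchical source coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that polar codes with large kernels come within $O(n^{\epsilon}\sqrt{K/n})$ of every point of the rate-distortion region of $K$-stage successive refinement with degraded side information, for every finite memoryless source and every $K$ up to the block length $n$. We also find the order of the least redundancy attainable by any code with $K$ stages of equal size. Here we assume that the source is successively refinable, that the decoders share one side information obtained through a strictly positive channel, and that binning is necessary. The order is $\sqrt{(K/n)\ln(en/K^3)}$ for $K\le n^{1/3}$. It is $n^{-1/3}$ for all larger $K$, including the case in which every prefix of the message is decoded. Polar codes attain it up to a factor $n^\epsilon$.
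\end{abstract}

\maketitle

\section{Introduction: Hierarchical source coding with many stages}

A hierarchical source code produces one bit stream, longer and longer prefixes of which give better and better reproductions of the source. The attainable rates were found by Koshelev \cite{Koshelev80}, Equitz and Cover \cite{Equitz91} and Rimoldi \cite{Rimoldi94}. Suppose that the decoders also have side information, as in the work of Wyner and Ziv \cite{Wyner76}, and that its quality does not decrease from one stage to the next. The rate region is then due to Steinberg and Merhav \cite{Steinberg04} for two stages and to Tian and Diggavi \cite{Tian07} for any fixed number $K$ of stages.

Ye and Barg \cite{YB} proved that polar codes \cite{Arikan09} attain the two Wyner-Ziv rates of a successively refinable source, building on \cite{Korada10,Honda13}. Their theorem is stated for two stages and binary auxiliary variables, and it gives no speed of convergence for the rates. Later polar schemes cover the binary and Gaussian Heegard-Berger problems \cite{Shi17} and Wyner-Ziv coding with memory \cite{Huleihel26}. Large kernels reduce the gap to channel capacity to $n^{-1/2+\epsilon}$ at block length $n$ \cite{Fazeli,GRY,WD}. Wang \cite{Wang21} carries this speed over to lossy compression and indicates the extension to the Wyner-Ziv problem. If such a bound is applied once per stage, the total loss is $Kn^{-1/2+\epsilon}$. For an \emph{embedded} code, in which every prefix is to be decoded, this loss has to be balanced against the stage size $1/K$, and one obtains $n^{-1/4+\epsilon}$.

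Finite-length results for a single stage include the redundancy of Slepian-Wolf coding \cite{He09}, second-order results for Wyner-Ziv coding \cite{WKT,Zhou26}, and a lower bound of order $n^{-1/2}$ on the excess expected distortion in binary joint source-channel coding \cite{KOP}. A growing number of stages was considered without side information in \cite{NW,NIW}. We know of no earlier converse with side information that grows with the number of stages.

This paper determines the dependence on $K$. First we prove that, for every finite memoryless source and every $K\le n$, polar codes reach each point of the Tian-Diggavi region with a loss of $O(n^\epsilon\sqrt{K/n})$ (Theorem~\ref{thm:polar}). Then we take $K$ equal stages with the same side information and show that the least redundancy of an arbitrary code is
$$
\Theta\Big(\sqrt{\tfrac Kn\ln\tfrac{en}{K^3}}\Big)\quad\text{if }K\le n^{1/3},
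\qquad\qquad \Theta(n^{-1/3})\quad\text{if }K\ge n^{1/3}
$$
(Theorem~\ref{thm:main}). This result assumes that the source is successively refinable, that the side-information channel is strictly positive, and that binning is necessary. The doubly symmetric binary source is an example. For such sources we obtain embedded polar codes with redundancy $O(n^{-1/3+\epsilon})$, and no code of any complexity has a better exponent than $1/3$.

The construction rests on a polarization estimate for weak channels: at capacity $I$, at most about $\sqrt{nI}$ indices stay unpolarized. The converse rests on a property of all nearly optimal codes. The log-likelihood ratio contributed by a stage is close to a sum of independent terms, so each stage must pay for its own fluctuations.

Section~\ref{sect:prelim} contains the polarization estimate, Section~\ref{sect:SR} the polar coding scheme, and Section~\ref{sect:cost} the matching bounds for general codes.

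\section{Preliminaries on polar codes}\label{sect:prelim}

We write $[n]=\{1,\dots,n\}$ and $U^i=(U_1,\dots,U_i)$. Bold letters denote blocks of length $n$, and $\bY_{-i}$ is $\bY$ without its $i$th entry. Information is measured in bits, $\KL$ is the relative entropy, $\|\cdot\|$ is the $L_1$ norm, and $s_\pm=\max(\pm s,0)$. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

We shall use the following form of Bernstein's inequality.

\begin{lemma}\label{lem:tail}
Let $\iota$ be a finite random variable with $\iota\le A$, $E2^{-\iota}\le1$ and mean $I$. The sum $\Sigma$ of $N$ independent copies of $\iota$ satisfies
$$
\Pr(|\Sigma-NI|\ge t)\le2\exp\Big(-\frac{c\,t^2}{NI+t}\Big),\qquad t>0,
$$
where $c$ depends only on $A$.
\end{lemma}
\begin{proof}
Put $\xi=\iota\ln2$, so that $E(e^{-\xi}-1+\xi)\le E\xi$. The function $s^2e^{|s|/2}/(e^{-s}-1+s)$ is bounded on $(-\infty,A\ln2]$. Hence, for $|\lambda|\le1/2$,
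$$
Ee^{\lambda\xi}\le1+\lambda E\xi+\lambda^2E[\xi^2e^{|\xi|/2}]\le\exp(\lambda E\xi+C\lambda^2E\xi).
$$
The Chernoff bound gives the claim.
\end{proof}

A \emph{uniform pair} is a pair $(B,S)$ of finite random variables in which $B$ is a fair bit. Put $H=H(B|S)$ and $I=1-H$. The Bhattacharyya parameter $Z=2E\sqrt{P(0|S)P(1|S)}$ satisfies $Z^2\le H$ \cite{Arikan10}. A \emph{kernel} is an invertible binary $\ell\times\ell$ matrix $F$. Take $\ell$ independent copies of the pair and let $U^\ell=B^\ell F$. The uniform pairs $(U_i,(U^{i-1},S^\ell))$, $i\in[\ell]$, are the \emph{children} of $(B,S)$, and we mark their parameters with the subscript $i$.

Kernels $F_1,\dots,F_m$ define a polar transform $G_n$ of length $n=\ell^m$ as follows. The map $G_1$ is the identity. To apply $G_{\ell^j}$, cut the input into $\ell$ blocks and apply $G_{\ell^{j-1}}$ to each of them. Then, for $i=1,2,\dots$, multiply the vector of the $i$th outputs of the blocks by $F_j$, and list the results in this order. If $\bU=\bB G_n$, the pairs $(U_i,(U^{i-1},{\bf S}))$, $i\in[n]$, are, up to relabeling, the descendants of $(B,S)$ in generation $m$. For fixed $\ell$, the successive cancellation recursion computes their conditional probabilities one after another in $O(n\log n)$ operations in total.

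Random kernels, concave potentials, and the hashing bounds in Case~3 below come from \cite{Fazeli,GRY,WD}. What we add is a second potential that keeps track of $\sqrt I$. For $0<\alpha\le1/2$ let
$$
a=I^{1/2}H^\alpha,\qquad g=(IH)^\alpha,
$$
and note that $a\le g$.

\begin{lemma}\label{lem:step}
Let $\ell\ge\ell_0(\alpha)$ and let $F$ be a uniformly random kernel. For every uniform pair,
$$
E\sum_ia_i\le\ell^{3\alpha}\sqrt\ell\,a,\qquad E\sum_ig_i\le\ell^{3\alpha}(\sqrt\ell\,a+g).
$$
\end{lemma}
\begin{proof}
Let $\cN_i$ be the set of nonzero vectors $v$ such that the first $i-1$ entries of $vF$ vanish. A given vector lies in $\cN_i$ with probability at most $2^{1-i}$. For fixed $F$ we have $I_i\le I(U^i;S^\ell)$ and
\begin{equation}\label{eq:Hi}
H_i\le H(B^\ell|U^{i-1},S^\ell)=E\log\Big(1+\sum_{v\in\cN_i}\frac{P(B^\ell+v|S^\ell)}{P(B^\ell|S^\ell)}\Big).
\end{equation}

\emph{Case 1: $I\le1/\ell$.} By Pinsker's inequality, $\chi=E(P(0|S)-P(1|S))^2\le2I$. Bounding the relative entropy by the $\chi^2$ divergence and using Parseval's identity, we get $I(U^i;S^\ell)\le(\log e)\sum_v\chi^{\wt(v)}$. Here $v$ runs over the nonzero combinations of the first $i$ columns of $F$. Each of these is a uniform nonzero vector, so
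$$
EI_i\le(\log e)\,2^{i-\ell}\big((1+\chi)^\ell-1\big)\le C2^{i-\ell}\ell I.
$$
Jensen's inequality gives $E\sum a_i\le C\sqrt{\ell I}$ and $E\sum g_i\le C_\alpha(\ell I)^\alpha$. This suffices because $H\ge1/2$.

\emph{Case 2: $H\le\ell^{-2}$.} The right side of \eqref{eq:Hi} is at most $\ell H$. Since $\ln(1+s)\le\sqrt s$, it is also at most $(\log e)\sum_{v\in\cN_i}Z^{\wt(v)}$. Use the first bound if $\cN_i$ contains a vector of weight one, and the second otherwise. As $\ell Z\le1$ and $Z^2\le H$,
$$
EH_i\le2^{1-i}\Big(\ell^2H+(\log e)\sum_{w\ge2}\frac{(\ell Z)^w}{w!}\Big)\le C2^{-i}\ell^2H.
$$
Thus $E\sum a_i\le E\sum g_i\le C_\alpha\ell^{2\alpha}H^\alpha$. This suffices because $I\ge1/2$.

\emph{Case 3: $I>1/\ell$ and $H>\ell^{-2}$.} Lemma~\ref{lem:tail} applies with $A=1$ to $\Sigma=\ell+\log P(B^\ell|S^\ell)$. Move the average over $F$ inside the logarithm, both in \eqref{eq:Hi} and in $I(U^i;S^\ell)=E\log(2^iP(U^i|S^\ell))$. We obtain
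$$
EH_i\le E\log(1+2^{\ell+1-i-\Sigma}),\qquad EI_i\le E\log(1+2^{i-\ell+\Sigma}).
$$
Let $t=\sqrt{\ell I}\log^2\ell$. If $|i-\ell H|\ge2t+1$, one of the two exponents is at most $|\Sigma-\ell I|-2t$, and so
$$
E[I_iH_i]\le2^{1-t}+E(|\Sigma-\ell I|-t)_+\le\ell^{-1/\alpha}.
$$
The last step holds for large $\ell$, since $t\ge\log^2\ell$ and Lemma~\ref{lem:tail} bounds the tail at $s\ge t$ by $2\exp(-c(s/t)\log^2\ell)$. These indices contribute at most $1$ to $E\sum g_i$, and there are at most $4t+3$ others. Therefore
$$
E\sum a_i\le E\sum g_i\le8t\le8\ell^{2\alpha}(\log^2\ell)\sqrt\ell\,a,
$$
which completes the proof.
\end{proof}

\begin{proposition}\label{prop:weak}
Let $\ell\ge\max(4,\ell_0(\alpha))$ and $0<\delta<1/2$, and let $F_1,\dots,F_m$ be independent uniformly random kernels. For every uniform pair,
$$
E\big|\{i\in[n]:\delta<H(U_i|U^{i-1},{\bf S})<1-\delta\}\big|\le(2/\delta)^\alpha n^{3\alpha}(2\sqrt{nI}+1).
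$$
\end{proposition}
\begin{proof}
Let $\bar a_j$ and $\bar g_j$ be the expected sums of the two potentials over generation $j$. Lemma~\ref{lem:step} gives $\bar a_j\le\ell^{3\alpha}\sqrt\ell\,\bar a_{j-1}$ and $\bar g_j\le\ell^{3\alpha}(\sqrt\ell\,\bar a_{j-1}+\bar g_{j-1})$. Hence
$$
\bar g_m\le n^{3\alpha}\Big(g+a\sum_{j=1}^m\ell^{j/2}\Big)\le n^{3\alpha}(1+2\sqrt{nI}).
$$
Each index that we count has $g$-potential at least $(\delta/2)^\alpha$.
\end{proof}

\section{Multistage successive refinement with polar codes}\label{sect:SR}

Let $X$ be a memoryless source on a finite alphabet $\cX$, with $P_X>0$. Let $Y^{(1)},\dots,Y^{(K)}$ be finite side informations such that $X\to Y^{(K)}\to\dots\to Y^{(1)}$ is a Markov chain. The reproduction alphabet is finite. The distortion measure $d$ takes values in $[0,1]$ and is extended to blocks by averaging. Put $D_{\min}=E\min_{\hat x}d(X,\hat x)$.

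\begin{definition}
A $K$-stage code with lengths $0=L_0\le L_1\le\dots\le L_K$ consists of an encoder and $K$ decoders. The encoder maps $\bX$ to $L_K$ bits, possibly using private randomness. Decoder $k$ maps $\bY^{(k)}$ and the first $L_k$ bits to a reproduction $\hat\bX_k$. The $k$th distortion of the code is $Ed(\bX,\hat\bX_k)$.
\end{definition}

\begin{theorem}{\rm\cite[Theorem~1 and Remark~1]{Tian07}}
For fixed $K$, cumulative rates $R_1\le\dots\le R_K$ are asymptotically achievable with distortions $D_1,\dots,D_K$ if and only if there are finite random variables $W^K\to X\to Y^{(K)}\to\dots\to Y^{(1)}$ and maps $f_k$ such that, for all $k\in[K]$,
\begin{equation}\label{eq:TD}
R_k\ge\sum_{j\le k}I(X;W_j|W^{j-1},Y^{(j)}),\qquad D_k\ge Ed(X,f_k(W^k,Y^{(k)})).
\end{equation}
\end{theorem}

Fix variables that satisfy \eqref{eq:TD}, and let $n\ge\max(K,|\cX|)$. We may assume that each $W_k$ takes at most $|\cX|+2K\le3n$ values. Indeed, for $k=1,2,\dots$ and each $w^{k-1}$, vary the law of $W_k$ given $w^{k-1}$ while keeping the laws of $(X,W_{k+1},\dots,W_K)$ given $w^k$. The law of $X$ given $w^{k-1}$ and the right sides of \eqref{eq:TD} are preserved under $|\cX|+2K$ linear constraints. By Carath\'eodory's theorem this many values suffice, and we relabel them separately for each $w^{k-1}$.

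To use Proposition~\ref{prop:weak} we replace the auxiliary variables by fair bits, in the manner of Gallager's mapping \cite{Gallager68}. Let $b=\lceil\log(3n^3)\rceil$ and $J=Kb$. We say that the indices $j$ with $(k-1)b<j\le kb$ belong to stage $k$.

\begin{lemma}\label{lem:bits}
There is a channel from $X$ to bits $B_1,\dots,B_J$ such that:
\begin{enumerate}
\item[(i)] the bits $B_j$ are independent and fair;
\item[(ii)] $\sum_{j\text{ in stage }k}I(X;B_j|B^{j-1},Y^{(k)})\le I(X;W_k|W^{k-1},Y^{(k)})$ for all $k$;
\item[(iii)] $Ed(X,\tilde f_k(B^{kb},Y^{(k)}))\le D_k+1/n$ for suitable maps $\tilde f_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $w^{k-1}$, divide $[0,1)$ into intervals of lengths $P(w_k|w^{k-1})$. Given $W^K$, draw $\xi_1,\dots,\xi_K$ independently, with $\xi_k$ uniform on the interval of $W_k$. Unconditionally, the $\xi_k$ are independent and uniform on $[0,1)$, and $\xi^k$ determines $W^k$. Call stage $k$ \emph{ambiguous} if the dyadic cell of length $2^{-b}$ that contains $\xi_k$ meets two of the intervals. The bits of stage $k$ are the first $b$ binary digits of $\xi_k$ if no earlier stage is ambiguous, and fresh fair bits otherwise. This gives (i).

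By induction, $B^{kb}$ determines whether one of the first $k$ stages is ambiguous, and it determines $W^k$ if none is. The probability that some stage is ambiguous is at most $3nK2^{-b}\le1/n$. This gives (iii).

Finally, condition on a value of $B^{(k-1)b}$. If it shows an ambiguity, it contributes nothing to the left side of (ii). Otherwise it determines some $w^{k-1}$, the triple $(X,Y^{(k)},W_k)$ has its conditional law given $w^{k-1}$, and the new bits are a random function of $W_k$. The values that determine $w^{k-1}$ have total probability at most $P(w^{k-1})$. So (ii) follows by data processing.
\end{proof}

Let $P$ be the law of $n$ independent copies of $(B^J,X,Y^{(1)},\dots,Y^{(K)})$, and put $\bU_j=\bB_jG_n$ and $\delta=n^{-6}$. For $j$ in stage $k$ define
$$
H^X_{j,i}=H(U_{j,i}|U_j^{i-1},\bB^{j-1},\bX),\qquad H^Y_{j,i}=H(U_{j,i}|U_j^{i-1},\bB^{j-1},\bY^{(k)}).
$$
The Markov property gives $H^X_{j,i}\le H^Y_{j,i}$. As in \cite{YB}, we partition $[n]$ into
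$$
\cH_j=\{i:H^X_{j,i}\ge1-\delta\},\qquad\cL_j=\{i:H^Y_{j,i}\le\delta\},\qquad\cI_j=(\cH_j\cup\cL_j)^c.
$$

The bits $u_{j,i}$ with $i\in\cH_j$ are frozen and known to all parties. The encoder treats the pairs $(j,i)$ in lexicographic order and draws every other bit from $P(u_{j,i}|u_j^{i-1},{\bf b}^{j-1},\bx)$, where ${\bf b}_j={\bf u}_jG_n^{-1}$. It transmits the bits with $i\in\cI_j$, so that $L_k=\sum_{j\le kb}|\cI_j|$. Decoder $k$ treats the pairs with $j\le kb$ in the same order. For $i\in\cL_j$ it takes the value that maximizes $P(u_{j,i}|u_j^{i-1},{\bf b}^{j-1},\by^{(k)})$. It then applies $\tilde f_k$ letter by letter.

In the complexity bound below, an operation is an arithmetic operation on real numbers, a random draw, or a look-up in the single-letter data. These data are the source law, the maps $f_k$, and the distribution functions of $W_k$ given $w^{k-1}$ and given $(w^{k-1},x)$. For a general chain $W^K$ their size can be exponential in $K$. In the binary example of Section~\ref{sect:cost} it is $O(K)$.

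\begin{theorem}\label{thm:polar}
For every $\epsilon\in(0,1)$ there are $\ell$, $n_0$ and $C$, depending only on $\epsilon$ and $|\cX|$, with the following property. Let $n=\ell^m\ge n_0$ and $K\le n$, and let \eqref{eq:TD} hold. Then, for some choice of the kernels and the frozen bits,
$$
\frac{L_k}n\le R_k+Cn^\epsilon\sqrt{\frac Kn},\qquad Ed(\bX,\hat\bX_k)\le D_k+C\sqrt{\frac{\ln n}n}\qquad\text{for all }k\in[K].
$$
The encoder and each decoder use at most $CKn\log^2n$ operations.
\end{theorem}
\begin{proof}
Let $N_j^X$ and $N^Y_j$ count the indices $i$ for which $H^X_{j,i}$, respectively $H^Y_{j,i}$, lies in $(\delta,1-\delta)$. By the chain rule,
\begin{align}
|\cI_j|&=|\{i:H^Y_{j,i}>\delta\}|-|\cH_j|\le\sum_i(H^Y_{j,i}-H^X_{j,i})+N^X_j+N^Y_j+2n\delta\notag\\
&=nI(X;B_j|B^{j-1},Y^{(k)})+N^X_j+N^Y_j+2n\delta.\label{eq:size}
\end{align}
Put $\alpha=\epsilon/10$ and $I_j=I(B_j;B^{j-1},X)$. For random kernels,
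$$
E\sum_j(N^X_j+N^Y_j)\overset{(a)}\le4n^{9\alpha}\sum_j(2\sqrt{nI_j}+1)\overset{(b)}\le4n^{9\alpha}\big(2\sqrt{nJ\log|\cX|}+J\big)\overset{(c)}\le Cn^\epsilon\sqrt{nK}.
$$
The reasons for these steps are the following.\\
(a) Apply Proposition~\ref{prop:weak} to the pairs $(B_j,(B^{j-1},X))$ and $(B_j,(B^{j-1},Y^{(k)}))$. Both have mutual information at most $I_j$.\\
(b) By Lemma~\ref{lem:bits}(i), $\sum_jI_j=I(B^J;X)\le\log|\cX|$. Now use the Cauchy-Schwarz inequality.\\
(c) We have $J=O(K\log n)$ and $K\le\sqrt{nK}$.

Fix kernels that meet this bound. Summing \eqref{eq:size} and using Lemma~\ref{lem:bits}(ii) proves the claim about the rates.

Let $Q$ be the law produced by the encoder when the frozen bits are independent and fair. For large $n$ we have $J\le n^2$, so
$$
\KL(P\|Q)=\sum_j\sum_{i\in\cH_j}(1-H^X_{j,i})\le n^{-3}.
$$
Say that a failure occurs if some decoder makes a wrong decision, or if for some $k$ the block $\tilde f_k(\bB^{kb},\bY^{(k)})$ has distortion above $D_k+1/n+\sqrt{(\ln n)/n}$. The side informations are degraded, so every bit decided by decoder $k$ has conditional entropy at most $\delta$ given the true past and $\bY^{(k)}$. Under $P$, that bit is the first error of the decoder with probability at most $\delta$. Together with Hoeffding's inequality this gives
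$$
P(\text{failure})\le KJn\delta+Kn^{-2}\le2/n.
$$
By Pinsker's inequality, $Q(\text{failure})\le3/n$. Under $Q$ the frozen bits are independent of the source and the side informations. Hence some fixed value of them has failure probability at most $3/n$, and this one value gives all $K$ distortion bounds.

Each of the $J$ layers needs one pass of successive cancellation. Each of the $n$ input probabilities of a pass is found from the single-letter data by a binary search among at most $3n$ intervals. The total is $O(Jn\log n)$ operations.
\end{proof}

{\em Remark 1:} The problem of \cite[Theorem~4.4]{YB} is the case $K=2$ with $R_1,R_2$ equal to the Wyner-Ziv rates. Constant side information gives the problem of \cite[Theorem~3.2]{YB}. Those theorems use the $2\times2$ kernel, while our kernel size depends on $\epsilon$.

\vspace*{.1in}
{\em Remark 2:} If the differences $D_k-D_{\min}$ are bounded away from zero, the excess distortion can be removed. Append to $W_1$ a variable that equals $X$ with probability $\eta$ and is erased otherwise. This lowers $D_k$ by $\eta(D_k-D_{\min})$ and raises $R_k$ by at most $\eta\log|\cX|$. It remains to take $\eta$ to be a large multiple of $\sqrt{(\ln n)/n}$.

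\section{The cost of successive refinement for the Wyner-Ziv problem}\label{sect:cost}

From now on all decoders have the same side information $Y$. For $D\ge D_{\min}$ let
$$
R(D)=\min I(X;W|Y),\qquad R_c(D)=\min I(X;W).
$$
Both minima are over $W\to X\to Y$ and $f$ with $Ed(X,f(W,Y))\le D$. The first function is the Wyner-Ziv rate \cite{Wyner76}. The second is the rate without binning, which is optimal for causal side information \cite{WEG}. Both are convex and nonincreasing.

Fix $D_*>D_{\min}$ with $\rho=R(D_*)>0$. Then $R$ is Lipschitz on $[D_*,\infty)$, and it decreases strictly until it reaches zero. Let $D(r)$, $0\le r\le\rho$, be the inverse function on that range. We consider three conditions.
\begin{enumerate}
\item[(A1)] \emph{Positivity:} $P(y|x)\ge\omega$ for all $x,y$ and some $\omega\in(0,1)$.
\item[(A2)] \emph{Binning is necessary:} $R_c(D_*)>R(D_*)$.
\item[(A3)] \emph{Successive refinability:} for every list $0<r_1<\dots<r_N\le\rho$ there are $W^N\to X\to Y$ and maps $f_k$ with $I(X;W^k|Y)=r_k$ and $Ed(X,f_k(W^k,Y))\le D(r_k)$.
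\end{enumerate}
We also write $r_0=0$ and let $f_0(Y)$ be a map with distortion $D(0)$. Under (A1), the channel $P_{Y|X}$ is an erasure channel with erasure probability $\omega$ followed by another channel.

Condition (A2) holds whenever the distributions $P_{Y|X=x}$ are linearly independent. Indeed, if it fails, a minimizer for $R_c(D_*)$ has $I(Y;W)=0$. Linear independence then gives $I(X;W)=0$, contrary to $\rho>0$.

All three conditions hold for the doubly symmetric binary source with crossover probability $p\in(0,1/2)$, Hamming distortion, and $0<D_*<p$. Its optimal test channels are the binary symmetric channels up to a critical crossover probability, and the critical channel followed by erasures \cite{Wyner76}. These channels are ordered by degradation, which gives (A3).

Let $L=\lfloor\rho n\rfloor$ and $1\le K\le L$, and consider $K$-stage codes with lengths $L_k=\lfloor kL/K\rfloor$. The \emph{redundancy} of such a code with distortions $D_1,\dots,D_K$ is
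$$
\max_{k\in[K]}\Big(\frac{L_k}n-R(D_k)\Big).
$$
Let $\Delta_n(K)$ be its infimum over all these codes. The case $K=L$ is that of embedded codes. Put
$$
K_*=\min(K,\lfloor n^{1/3}\rfloor),\qquad\Psi_n(K)=\sqrt{\frac{K_*}n\ln\frac{en}{K_*^3}}.
$$
For $K\ge n^{1/3}$ we have $\Psi_n(K)\asymp n^{-1/3}$. In this section constants may depend on $P_{XY}$, $d$ and $D_*$, but not on $n$, $K$ or the code.

\begin{theorem}\label{thm:main}
For all sufficiently large $n$ and all $K\le L$ the following holds.
\begin{enumerate}
\item[(a)] Under {\rm(A1)} and {\rm(A2)}, $\Delta_n(K)\ge c\,\Psi_n(K)$.
\item[(b)] Under {\rm(A1)} and {\rm(A3)}, $\Delta_n(K)\le C\,\Psi_n(K)$.
\item[(c)] Under {\rm(A3)}, for $\epsilon$ and $n=\ell^m$ as in Theorem~\ref{thm:polar}, there is a polar code with redundancy at most $C_\epsilon n^\epsilon\sqrt{K_*/n}$. Its encoder and each of its decoders use $O(K_*n\log^2n)$ operations.
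\end{enumerate}
\end{theorem}

\subsection{The converse}

Part (a) follows from the next statement.

\begin{proposition}\label{prop:conv}
Assume {\rm(A1)} and {\rm(A2)}. There are $c>0$ and $c_0\in(0,1/e)$ with the following property. Let a $K$-stage code have $L_K=\lfloor\rho n\rfloor$ and $L_k-L_{k-1}\le3\rho n/K$ for all $k$. Suppose that $1\le\Lambda\le c_0n/K$ and that $L_k-nR(D_k)\le\Lambda$ for all $k$. Then
$$
\Lambda\ge c\sqrt{nK\ln\frac n{K\Lambda}}.
$$
\end{proposition}
\begin{proof}
The constant $c_0$ is chosen last, and no other constant depends on it. Let $M_k$ be the first $L_k$ bits of the message. We repeatedly use the fact that $E2^{-\xi}\le1$ implies $E\xi_-\le1$.

We also need a consequence of (A1). If $A\to X_i\to Y_i$ is a Markov chain, then $P(x|A)$ is proportional to $P(x|A,Y_i)/P(Y_i|x)$. For two such variables $A,A'$ it follows that, pointwise,
\begin{equation}\label{eq:lip}
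\|P_{Y_i|A}-P_{Y_i|A'}\|\le\|P_{X_i|A}-P_{X_i|A'}\|\le\frac2\omega\|P_{X_i|A,Y_i}-P_{X_i|A',Y_i}\|.
\end{equation}

\emph{Step 1: the slack in the Wyner-Ziv converse.} Put $A_{k,i}=(M_k,\bY_{-i})$. Then $A_{k,i}\to X_i\to Y_i$ is a Markov chain, and the $i$th output letter of decoder $k$ is a function of $(A_{k,i},Y_i)$. By convexity,
$$
\sum_iI(X_i;A_{k,i}|Y_i)\ge nR(D_k),\qquad\sum_iI(X_i;A_{k,i})\ge nR_c(D_k).
$$
Let $\Theta_k=\sum_iH(X_i|M_k,\bY)-H(\bX|M_k,\bY)$. This quantity is nonnegative, and $\Theta_0=0$. We have
\begin{equation}\label{eq:id}
L_k\ge I(M_k;\bX)=I(M_k;\bY)+\Theta_k+\sum_iI(X_i;A_{k,i}|Y_i),
\end{equation}
and therefore
\begin{equation}\label{eq:slack}
I(M_K;\bY)\le\Lambda,\qquad\Theta_k\le\Lambda\quad(0\le k\le K).
\end{equation}

Next, $R(D_K)\ge\rho-2c_0$. By (A2) and continuity, for small $c_0$ this implies $R_c(D_K)\ge\rho+\gamma$, where $\gamma=(R_c(D_*)-\rho)/2$. Using \eqref{eq:id} again, we get
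$$
\sum_iI(Y_i;A_{K,i})=\sum_i\big(I(X_i;A_{K,i})-I(X_i;A_{K,i}|Y_i)\big)\ge\gamma n.
$$
Let $q_{k,i}$ be the conditional law of $Y_i$ given $A_{k,i}$. Its entries are at least $\omega$. By the chain rule, the left side above equals $\sum_{k,i}E\KL(q_{k,i}\|q_{k-1,i})$. Consequently
\begin{equation}\label{eq:total}
\sum_{k=1}^KEV_k\ge cn,\qquad\text{where }V_k=\sum_i\|q_{k,i}-q_{k-1,i}\|^2.
\end{equation}

\emph{Step 2: no stage contributes much more than its share.} We claim that, for a constant $C_1$,
\begin{equation}\label{eq:ui}
E(V_k-C_1n/K)_+\le C\Lambda.
\end{equation}
Let $\nu_k$ be the law of $\bX$ given $(M_k,\bY)$. Let $\nu_{k,i}$ be its marginals and $\bar\nu_k$ their product. By \eqref{eq:lip}, Pinsker's inequality, and superadditivity of the relative entropy with respect to a product law,
$$
V_k\le C\sum_i\KL(\nu_{k,i}\|\nu_{k-1,i})\le C\KL(\nu_k\|\bar\nu_{k-1})=CE[\zeta+\zeta'\,|\,M_k,\bY],
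$$
where
$$
\zeta=\log\frac{\nu_k(\bX)}{\nu_{k-1}(\bX)},\qquad\zeta'=\log\frac{\nu_{k-1}(\bX)}{\bar\nu_{k-1}(\bX)}.
$$
Since $2^\zeta\le1/P(M_k|M_{k-1},\bY)$, we have $E2^\zeta\le2^{L_k-L_{k-1}}$. Hence $E(\zeta-3\rho n/K)_+\le1$. Also $E\zeta'=\Theta_{k-1}$ and $E2^{-\zeta'}\le1$, so $E\zeta'_+\le\Lambda+1$. Jensen's inequality now gives \eqref{eq:ui}.

\emph{Step 3: the laws $q_{k,i}$ depend little on the channel noise.} Let $\bY'$ be the output of a second, independent use of the channel on the input $\bX$. Let $q'_{k,i}$ be the function $q_{k,i}$ evaluated at $(M_k,\bY'_{-i})$. We claim that
\begin{equation}\label{eq:stable}
\sum_iE\|q_{k,i}-q'_{k,i}\|^2\le C\Lambda\qquad(0\le k\le K).
\end{equation}
We reveal the source letters in random order, a device known from pinning arguments \cite{Montanari08}. Take independent uniform $t_1,\dots,t_n\in[0,1]$, let $\cS_t=\{j:t_j<t\}$, and put
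$$
\varphi(t)=\sum_iE_{\cS_t}I(X_i;X_{\cS_t\setminus\{i\}}|M_k,\bY).
$$
The function $\varphi$ is nonnegative and nondecreasing. The chain rule in the order of the $t_j$ gives $\int_0^1\varphi=\Theta_k$. Thus $\varphi(1-\omega)\le\Lambda/\omega$. By the erasure representation of the channel and data processing,
$$
\sum_iI(X_i;\bY'_{-i}|M_k,\bY)\le\Lambda/\omega.
$$
Let $q''_{k,i}$ be the law of $Y_i$ given $(M_k,\bY_{-i},\bY'_{-i})$. Pinsker's inequality and \eqref{eq:lip} give $\sum_iE\|q_{k,i}-q''_{k,i}\|^2\le C\Lambda$. Exchanging $\bY_{-i}$ and $\bY'_{-i}$ changes neither the joint law nor $q''_{k,i}$. So the same bound holds with $q'_{k,i}$ in place of $q_{k,i}$, and \eqref{eq:stable} follows.

\emph{Step 4: linearization of the log-likelihood ratio.} Put
$$
\lambda_k=\log\frac{P(\bY|M_k)}{P(\bY|M_{k-1})},\qquad\text{so that}\quad\sum_kE\lambda_k=I(M_K;\bY),\quad E2^{-\lambda_k}=1.
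$$
Let $E_\Omega$ denote the expectation given $\Omega=(\bX,M_K)$. Given $\Omega$, the $Y_i$ are independent and $\lambda_k$ is a function of them. For such a function $f$ write $\partial_if=f-E_\Omega[f|\bY_{-i}]$. Since $P(\bY|M_k)=q_{k,i}(Y_i)P(\bY_{-i}|M_k)$,
\begin{equation}\label{eq:grad}
\partial_i\lambda_k=\psi(Y_i)-\sum_yP(y|X_i)\psi(y),\qquad\text{where }\psi=\log\frac{q_{k,i}}{q_{k-1,i}}.
\end{equation}
The function $\psi$ is bounded by $\log(1/\omega)$. It takes a nonnegative value and a nonpositive value, and $\max|\psi|\asymp\|q_{k,i}-q_{k-1,i}\|$. By (A1) it follows that
\begin{equation}\label{eq:var}
E_\Omega[(\partial_i\lambda_k)^2|\bY_{-i}]\asymp\|q_{k,i}-q_{k-1,i}\|^2.
\end{equation}

Define $h_{k,i}=E_\Omega[\partial_i\lambda_k|Y_i]$. Given $\Omega$, these variables are independent for different $i$, centered, and bounded by a constant. Put
$$
h_k=\sum_ih_{k,i},\quad\mu_k=E_\Omega\lambda_k,\quad\sigma_k^2=E_\Omega h_k^2,\quad\eta_k=\sum_iE_\Omega(\partial_i\lambda_k-h_{k,i})^2.
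$$
By \eqref{eq:var} and orthogonality,
\begin{equation}\label{eq:sigma}
\sigma_k^2+\eta_k\ge cE_\Omega V_k.
\end{equation}
The $i$th term of $\eta_k$ is half the mean square change of $\partial_i\lambda_k$ when $\bY_{-i}$ is replaced by $\bY'_{-i}$. The logarithm is Lipschitz on $[\omega,1]$. So \eqref{eq:grad}, together with \eqref{eq:stable} for $k$ and $k-1$, gives
\begin{equation}\label{eq:eta}
E\eta_k\le C\Lambda.
\end{equation}
The Efron-Stein inequality states that $\operatorname{Var}f\le\sum_iE(\partial_if)^2$ for a function of independent variables. Applied to $\lambda_k-h_k$, it yields
\begin{equation}\label{eq:lin}
E_\Omega(\lambda_k-\mu_k-h_k)^2\le\eta_k.
\end{equation}

\emph{Step 5: each stage pays for its fluctuations.} By \eqref{eq:total}, \eqref{eq:ui} and Jensen's inequality,
$$
\sum_kE\min(E_\Omega V_k,\,C_1n/K)\ge cn-CK\Lambda\ge cn/2
$$
for small $c_0$. Choose $k$ uniformly in $[K]$, independently of $\Omega$. It follows that there are constants $c',p_0>0$ such that $E_\Omega V_k\ge c'n/K$ with probability at least $3p_0$. Apply Markov's inequality to $\eta_k$, using \eqref{eq:eta}, and to $E_\Omega2^{-\lambda_k}$, discarding probability $p_0$ each time. In view of \eqref{eq:sigma}, for small $c_0$ the pair $(k,\Omega)$ satisfies
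\begin{equation}\label{eq:good}
\sigma_k^2\ge cn/K,\qquad\eta_k\le C\Lambda,\qquad E_\Omega2^{-\lambda_k}\le C
\end{equation}
with probability at least $p_0$.

Fix such a pair. Since $(s_-)^2\le2\cdot2^{-s}$, inequality \eqref{eq:lin} gives
$$
\sigma_k^2\Pr(h_k\le-\mu_k-\sigma_k\,|\,\Omega)\le E_\Omega\big((\mu_k+h_k)_-\big)^2\le4E_\Omega2^{-\lambda_k}+2\eta_k\le C\Lambda.
$$
The summands of $h_k$ are bounded. By the Berry-Esseen theorem, the conditional distribution function of $h_k/\sigma_k$ is therefore within $C/\sigma_k$ of the standard normal distribution function $\Phi$. With $u=n/(K\Lambda)\ge1/c_0$ we obtain
$$
\Phi\Big(-\frac{\mu_k}{\sigma_k}-1\Big)\le\frac{C\Lambda}{\sigma_k^2}+\frac C{\sigma_k}\le Cu^{-1/2}.
$$
As $\ln\Phi(-s)\sim-s^2/2$ for $s\to\infty$, this forces $\mu_k\ge\frac12\sigma_k\sqrt{\ln u}$ when $c_0$ is small.

For the pairs that violate \eqref{eq:good} we use $E(\mu_k)_-\le E(\lambda_k)_-\le1$. By \eqref{eq:slack},
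$$
\Lambda\ge\sum_kE\mu_k\ge K\Big(cp_0\sqrt{(n/K)\ln u}-1\Big).
$$
The term $-1$ is absorbed because $n/K\ge u\ge1/c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Given a code, let $\Lambda$ be the larger of $1$ and $n$ times its redundancy. Keep only the stages $\lfloor jK/K_*\rfloor$, $j\in[K_*]$. The increments of their lengths are at most $2L/K_*+1\le3\rho n/K_*$. Put $z=n/K_*^3\ge1$ and $u=n/(K_*\Lambda)$, so that $\Lambda^2/(nK_*)=z/u^2$.

If $u\le z^{1/4}/c_0$, then $z/u^2\ge c_0^2\sqrt z\ge\frac12c_0^2\ln(ez)$. Otherwise Proposition~\ref{prop:conv} applies, and $\ln u\ge\frac14\ln(ez)$. In both cases $\Lambda\ge cn\Psi_n(K)$. This exceeds $1$ for large $n$, so $\Lambda/n$ is the redundancy of the code.
\end{proof}

\subsection{Codes that meet the converse}

If every stage is decoded with error probability $1/n$, the natural bound on the loss is $\sqrt{(K/n)\ln n}$. This is too large when $K$ is close to $n^{1/3}$. We therefore let a decoder fall a few stages behind and catch up later. The scheme combines the likelihood encoder \cite{Cuff13,SCP} with sequential random binning \cite{DCS}.

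\begin{proposition}\label{prop:tree}
Assume {\rm(A1)} and {\rm(A3)}. Let $n$ be large and $K\le n^{1/3}$. Let $0=r_0<\dots<r_N=\rho$, where $N\le3K$, and suppose that
$$
r_k-r_{k-1}\le\rho/K,\qquad D(r_{k-1})-D(r_k)\le1/K\qquad(k\in[N]).
$$
Then there is an $N$-stage code with rates at most $r_k+C\Psi_n(K)$ and distortions at most $D(r_k)+C\Psi_n(K)$. The constant $C$ does not depend on the list.
\end{proposition}
\begin{proof}
Take $W^N$ from (A3). Let $I^X_k=I(X;W^k)$ and $I^Y_k=I(Y;W^k)$, so that $I^X_k-I^Y_k=r_k$. For $j<k$ the erasure representation gives $I^Y_k-I^Y_j\le(1-\omega)(I^X_k-I^X_j)$. Hence
\begin{equation}\label{eq:inc}
I^Y_k-I^Y_j\le(r_k-r_j)/\omega\le C(k-j)/K.
\end{equation}
Let $\kappa$ be a large constant and $z=n/K^3$. Set $T_0=0$ and
\begin{gather*}
\theta=\kappa\sqrt{n\ln n},\qquad\tau=\kappa\sqrt{(n/K)\ln(ez)},\\
T_k=\lceil nI^X_k+2\theta\rceil,\qquad m_k=\lceil T_k-T_{k-1}-n(I^Y_k-I^Y_{k-1})+2\tau\rceil\qquad(k\in[N]).
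\end{gather*}
For large $n$ we have $n^{1/3}\le\tau\le n/K$, $m_k>0$ and $K\ln(ez)\ge c\ln n$. Therefore
$$
m_1+\dots+m_k\le nr_k+2\theta+1+N(2\tau+1)\le nr_k+Cn\Psi_n(K).
$$

\emph{The code.} Take a tree of depth $N$ in which every node at depth $k-1$ has $2^{T_k-T_{k-1}}$ children. Each node at depth $k$ receives a \emph{label} ${\bf w}_k$. It is drawn letter by letter from $P_{W_k|W^{k-1}}$ given the labels of the ancestors, with fresh randomness at every node. The node also receives an independent uniform \emph{tag} of $m_k$ bits.

In the \emph{ideal experiment} we choose a uniform leaf and call its path the true path. We then generate $(\bX,\bY)$ from the labels of this path through $P_{XY|W^N}$. Averaged over the tree, these labels and $(\bX,\bY)$ are $n$ independent copies of $(W^N,X,Y)$. The actual encoder draws a leaf from the ideal conditional law given $\bX$, or arbitrarily if that law is undefined. It sends the tags along the path of the leaf.

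The \emph{score} of a node at depth $k$ whose path has labels ${\bf w}^k$ is
$$
\log\frac{P(\by|{\bf w}^k)}{P(\by)}-nI^Y_k+k\tau.
$$
A node is \emph{accepted} if the tags on its path agree with the message and no ancestor has a larger score. In particular, the root is accepted. Decoder $k$ takes a deepest accepted node among those of depth at most $k$. If this node has depth $j$, the decoder applies $f_j$.

\emph{Covering.} For a fixed tree, the $L_1$ distance between the actual and the ideal experiments equals the distance between their laws of $\bX$. For a leaf $v$ let $\iota_k(v)=\log(P(\bx|{\bf w}^k)/P(\bx))$, where ${\bf w}^k$ are the first $k$ labels on its path. The ideal law of $\bX$ has density $\Xi=2^{-T_N}\sum_v2^{\iota_N(v)}$ with respect to the source law. Let $\Xi'$ retain only the leaves with $\iota_k(v)\le T_k-\theta$ for all $k\in[N]$.

Average over the tree and an independent source block. Then $E(\Xi-\Xi')$ is the ideal probability that the true leaf is not retained. By Lemma~\ref{lem:tail} it is at most $1/n$ for large $\kappa$.

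For fixed $\bx$, two leaves whose paths share only the root give independent terms of the sum in $\Xi'$. If the paths agree exactly up to depth $k\ge1$, the covariance of the two terms is at most
$$
E\big[2^{2\iota_k};\ \iota_k\le T_k-\theta\big]\le2^{T_k-\theta}.
$$
Such pairs make up at most a fraction $2^{-T_k}$ of all pairs. So the variance of $\Xi'$ is at most $N2^{-\theta}$, and
\begin{equation}\label{eq:cover}
E|\Xi-1|\le2/n+\sqrt{N2^{-\theta}}\le3/n.
\end{equation}

\emph{Wrong nodes.} We now work in the ideal experiment, averaged over the tree. Consider a node at depth $k$ whose last ancestor on the true path has depth $j<k$. There are at most $2^{T_k-T_j}$ such nodes. The tags of the node agree with the message with probability $2^{-(m_{j+1}+\dots+m_k)}$, independently of the scores. Given $\by$ and the first $j$ labels, the ratio $P(\by|{\bf w}^k)/P(\by|{\bf w}^j)$ has mean one. By Markov's inequality, the score of the node is at least that of its ancestor at depth $j$ with probability at most $2^{-n(I^Y_k-I^Y_j)+(k-j)\tau}$.

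The product of these three numbers is at most $2^{-(k-j)\tau}$. So the probability that some node off the true path is accepted is at most $N^22^{-\tau}\le1/n$. By Hoeffding's inequality, except with probability $1/n$, the reproductions along the true path have distortions at most $D(r_j)+\sqrt{(\ln n)/n}$ for all $0\le j\le N$.

\emph{The lag.} Let $k-\beta_k$ be the largest depth not exceeding $k$ at which the true node is accepted. This is the last depth in $\{0,\dots,k\}$ at which the score of the true path is maximal. If $\beta_k=t\ge1$, then the score at depth $k$ is smaller than the score at depth $k-t$. Apply Lemma~\ref{lem:tail} to $\iota=\log(P(Y|W^k)/P(Y|W^{k-t}))\le\log(1/\omega)$. By \eqref{eq:inc} and $\tau\le n/K$,
$$
\Pr(\beta_k=t)\le2\exp(-ct\tau^2K/n)\le2(ez)^{-t}
$$
for large $\kappa$. Hence $E\beta_k\le C/z$.

\emph{Choice of the tree.} The conditional expectation of $\beta_k$ given the tree is an average of $2^{T_1}\ge2^{2\theta}$ independent variables with values in $[0,N]$, one for each child of the root. By Chebyshev's inequality, with probability tending to one it is at most $E\beta_k+1/n$ for all $k$. By Markov's inequality, some tree with this property also has $L_1$ distance $O(1/n)$ in \eqref{eq:cover} and probability $O(1/n)$ for the two exceptional events above. For this tree the $k$th distortion is at most
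$$
D(r_k)+\frac C{Kz}+\sqrt{\frac{\ln n}n}+\frac Cn.
$$
Since $1/(Kz)=K^2/n\le\sqrt{K/n}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
For (b), let $\Gamma=C\Psi_n(K)$ be the bound of Proposition~\ref{prop:tree} with $K_*$ in place of $K$. For (c), let $\Gamma=C_\epsilon n^\epsilon\sqrt{K_*/n}$ bound both excess terms of Theorem~\ref{thm:polar} for at most $3K_*$ stages. In neither case does $\Gamma$ depend on the list of rates.

Form the list from the following rates:
\begin{enumerate}
\item[1)] the multiples of $\rho/K_*$ in $[0,\rho]$;
\item[2)] the rates whose distortions divide $[D_*,D(0)]$ into $K_*$ equal parts;
\item[3)] if $K=K_*$, the positive numbers among $L_k/n-\Gamma$, $k\in[K]$.
\end{enumerate}
The list has at most $3K_*$ positive entries. Build the corresponding code and truncate or pad its message to $L$ bits.

For $k\in[K]$, let $r$ be the largest listed rate not exceeding $(L_k/n-\Gamma)_+$. The first $L_k$ bits suffice to run the decoder of rate $r$; if $r=0$ we use $f_0$. Thus $D_k\le D(r)+\Gamma$, and the Lipschitz property gives $R(D_k)\ge r-C\Gamma$. If $K=K_*$, then $r\ge L_k/n-\Gamma$. If $K>K_*$, then $r\ge L_k/n-\Gamma-\rho/K_*$, and in this case $1/K_*\le C\sqrt{K_*/n}\le C\Gamma$. So the redundancy is $O(\Gamma)$.
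\end{proof}

{\em Remark 3:} Condition (A2) cannot be omitted from part (a). Let $Y$ be constant and let (A3) hold. Use the tree above with the $n$ rates $k\rho/n$, and send the path itself in place of the tags. The covering estimate and Hoeffding's inequality then give an embedded code with redundancy $O(\sqrt{(\ln n)/n})$. Thus the order $n^{-1/3}$ is a cost of binning.

\vspace*{.1in}
Two questions remain open. We have not determined the constants in Theorem~\ref{thm:main}. Also, our converse does not cover side-information channels with zero entries, such as the erasure channel.

\begin{thebibliography}{99}
\bibitem{Arikan09} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, 2009.
\bibitem{Arikan10} E. Ar{\i}kan, ``Source polarization,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2010.
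\bibitem{Cuff13} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, 2013.
\bibitem{DCS} S. C. Draper, C. Chang, and A. Sahai, ``Lossless coding for distributed streaming sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, 2014.
\bibitem{Equitz91} W. H. R. Equitz and T. M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inform. Theory}, vol.~37, 1991.
\bibitem{Fazeli} A. Fazeli, S. H. Hassani, M. Mondelli, and A. Vardy, ``Binary linear codes with optimal scaling: Polar codes with large kernels,'' arXiv:1711.01339.
\bibitem{Gallager68} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{GRY} V. Guruswami, A. Riazanov, and M. Ye, ``Ar{\i}kan meets Shannon: Polar codes with near-optimal convergence to channel capacity,'' arXiv:1911.03858.
\bibitem{He09} D.-K. He, L. A. Lastras-Monta\~no, E.-H. Yang, A. Jagmohan, and J. Chen, ``On the redundancy of Slepian-Wolf coding,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, 2009.
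\bibitem{Honda13} J. Honda and H. Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, 2013.
\bibitem{Huleihel26} B. Huleihel, Z. Aharoni, and H. H. Permuter, ``Neural polar codes for source coding,'' arXiv:2610.13554.
\bibitem{KOP} Y. Kochman, O. Ordentlich, and Y. Polyanskiy, ``A lower bound on the expected distortion of joint source-channel coding,'' arXiv:1902.07979.
\bibitem{Korada10} S. B. Korada and R. Urbanke, ``Polar codes are optimal for lossy source coding,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, 2010.
\bibitem{Koshelev80} V. N. Koshelev, ``Hierarchical coding of discrete sources,'' \emph{Probl. Peredachi Inform.}, vol.~16, 1980.
\bibitem{Montanari08} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{NIW} A. No, A. Ingber, and T. Weissman, ``Strong successive refinability and rate-distortion-complexity tradeoff,'' arXiv:1506.03407.
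\bibitem{NW} A. No and T. Weissman, ``Rateless lossy compression via the extremes,'' arXiv:1406.6730.
\bibitem{Rimoldi94} B. Rimoldi, ``Successive refinement of information: Characterization of the achievable rates,'' \emph{IEEE Trans. Inform. Theory}, vol.~40, 1994.
\bibitem{Shi17} J. Shi, L. Liu, D. G\"und\"uz, and C. Ling, ``Polar codes and polar lattices for the Heegard-Berger problem,'' arXiv:1702.01042.
\bibitem{SCP} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inform. Theory}, vol.~62, 2016.
\bibitem{Steinberg04} Y. Steinberg and N. Merhav, ``On successive refinement for the Wyner-Ziv problem,'' \emph{IEEE Trans. Inform. Theory}, vol.~50, 2004.
\bibitem{Tian07} C. Tian and S. N. Diggavi, ``On multistage successive refinement for Wyner-Ziv source coding with degraded side informations,'' \emph{IEEE Trans. Inform. Theory}, vol.~53, 2007; arXiv:cs/0605001.
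\bibitem{Wang21} H.-P. Wang, \emph{Complexity and Second Moment of the Mathematical Theory of Communication}, Ph.D. dissertation, University of Illinois Urbana-Champaign, 2021; arXiv:2107.06420.
\bibitem{WD} H.-P. Wang and I. Duursma, ``Polar codes' simplicity, random codes' durability,'' arXiv:1912.08995.
\bibitem{WKT} S. Watanabe, S. Kuzuoka, and V. Y. F. Tan, ``Non-asymptotic and second-order achievability bounds for coding with side-information,'' arXiv:1301.6467.
\bibitem{WEG} T. Weissman and A. El Gamal, ``Source coding with limited-look-ahead side information at the decoder,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, 2006.
\bibitem{Wyner76} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inform. Theory}, vol.~22, 1976.
\bibitem{YB} M. Ye and A. Barg, ``Polar codes for distributed hierarchical source coding,'' arXiv:1404.5501.
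\bibitem{Zhou26} L. Zhou, ``Exact second-order asymptotics for the discrete Wyner-Ziv problem,'' arXiv:2610.11998.
\end{thebibliography}

\end{document}
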